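\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tmin}{t^{\rm min}}
\newcommand{\tmax}{t^{\rm max}}
\newcommand{\tobs}{t^{\rm obs}}
\newcommand{\rmax}{r^{\rm max}}
\newcommand{\pmin}{p^{\rm min}}
\newcommand{\Qmin}{Q^{\rm min}}
\newcommand{\pa}{{\rm pa}}

\title{Geometric ergodicity of Rao and Teh's algorithm:\\ a short proof by loop erasure}
\author{Claude}
\date{Autonomous unpublished manuscript}

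\begin{document}
\maketitle

\begin{abstract}
\citet{MN17} proved that Rao and Teh's sampler for hidden Markov jump processes is geometrically ergodic. We give a short, self-contained proof. The drift condition comes from the pigeonhole principle, and the small set condition from exchanging true and virtual jumps in a density. Neither step needs irreducible intensities, so this assumption is removed from the theorem. The argument also applies to Continuous Time Bayesian Networks.
\end{abstract}

\section{Introduction}

A Markov jump process (MJP) is the standard model of a system which changes its state at random times. Continuous time Bayesian networks (CTBN) are MJPs whose components interact along the edges of a graph \citep{Sch,Nod}. When such a process is seen only through noisy data, its trajectory is usually recovered by simulation. The sampler of \citet{RT12,RT13} does this by alternately adding virtual jumps to the current trajectory and redrawing the states on the resulting grid of times.

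\citet{MN16} showed that this sampler is geometrically ergodic for homogeneous processes under uniformization. The main theorem of \citet{MN17} covers inhomogeneous processes and state-dependent thinning. \citet{ZR} treat a variant of the sampler which also updates unknown parameters. The only proof of the general theorem that we know of is the original one, and both of its halves use an irreducible lower bound on the intensities. The drift condition is derived from the positivity of multi-step transition matrices and two-sided conditioning of the skeleton chain. The small set condition is derived by routing a special path through the observations, splitting a Poisson process and analysing an auxiliary rejection sampler.

We keep the framework of Miasojedow and Niemiro: the Lyapunov function is the number of jumps, and the chain regenerates when all the old jumps become virtual. The two constructions just described are replaced by two observations.
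\begin{itemize}
\item If there are $d$ states, any $d$ consecutive steps of a skeleton contain a loop. Erasing the loop produces a virtual jump and, away from the observations, costs only a constant factor in probability.
\item The sampler moves from $x$ to $y$ if the true jumps of each trajectory are the virtual jumps of the other. The density of this move is explicit and is bounded below by a function of $x$ times a function of $y$.
\end{itemize}
The last step is Harris' theorem, which the original proof quotes. We include a proof of the case we need, following \citet{HM}.

Sections \ref{sec:mjp} and \ref{sec:alg} describe the model and the sampler. Section \ref{sec:main} contains the theorem and its entire proof. Section \ref{sec:ctbn} is a supplement on CTBNs.

\section{Hidden Markov jump processes}\label{sec:mjp}

Let $\cS$ be a set of $d<\infty$ states. A \emph{trajectory} is a right continuous, piecewise constant function $x\colon[\tmin,\tmax]\to\cS$ whose set of jump times $J(x)\subset(\tmin,\tmax)$ is finite. We write $N(x)=|J(x)|$. Densities of finite sets of times refer to the measure $\dd T$ which is Lebesgue measure on $\{t_1<\dots<t_n\}$ for each $n\ge1$ and gives unit mass to $\emptyset$. Densities of trajectories refer to the measure $\dd x$ given by
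\[
\int g(x)\,\dd x=\int\sum_{x:\,J(x)=T}g(x)\,\dd T .
\]
All integrals in $t$ are over $[\tmin,\tmax]$.

The hidden process has initial distribution $\nu$ and bounded measurable intensities $Q(t;s,s')$, $s\ne s'$. With $Q(t;s)=\sum_{s'\ne s}Q(t;s,s')$, its density is
\begin{equation}\label{eq:prior}
p(x)=\nu(x(\tmin))\,\exp\Big[-\int Q(t;x(t))\,\dd t\Big]\prod_{t\in J(x)}Q(t;x(t-),x(t)).
\end{equation}
The evidence $Y_1,\dots,Y_k$ is collected at fixed times $\tobs_1,\dots,\tobs_k\in[\tmin,\tmax]$ and has likelihood
\begin{equation}\label{eq:obs}
L(x)=\prod_{j=1}^k L_j(Y_j|x(\tobs_j)).
\end{equation}
The likelihood may vanish. Multiplying it by a constant, we arrange that $L\le1$. Put $\pi(x)=p(x)L(x)$. We assume that $\int\pi(x)\,\dd x>0$, so that the posterior distribution $\Pi(\dd x)\propto\pi(x)\,\dd x$ exists.

\section{Dependent thinning and Rao and Teh's algorithm}\label{sec:alg}

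Fix a bounded measurable function $R(t;s)>Q(t;s)$ and let
\[
K(t;s,s')=\begin{cases}Q(t;s,s')&\text{if }s'\ne s,\\ R(t;s)-Q(t;s)&\text{if }s'=s.\end{cases}
\]
The \emph{virtual jumps} of a trajectory $x$ form a Poisson process with intensity $K(t;x(t),x(t))$. Their density is
\begin{equation}\label{eq:q}
q_x(V)=\exp\Big[-\int K(t;x(t),x(t))\,\dd t\Big]\prod_{t\in V}K(t;x(t),x(t)).
\end{equation}
True and virtual jumps together form a \emph{grid} $T=\{t_1<\dots<t_n\}$; we put $t_0=\tmin$. A trajectory $y$ with $J(y)\subseteq T$ is identified with its \emph{skeleton} $(s_0,\dots,s_n)$, where $s_i=y(t_i)$. The point $t_i$ is virtual for $y$ when $s_{i-1}=s_i$. By \eqref{eq:prior} and \eqref{eq:q}, the joint posterior density of a trajectory and its grid is proportional to
\begin{equation}\label{eq:f}
\begin{split}
f_T(y)&=\pi(y)\,q_y(T\setminus J(y))\\
&=\nu(s_0)\,L(y)\exp\Big[-\int R(t;y(t))\,\dd t\Big]\prod_{i=1}^nK(t_i;s_{i-1},s_i).
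\end{split}
\end{equation}
Let $Z(T)=\sum_{y:\,J(y)\subseteq T}f_T(y)$. One step of Rao and Teh's algorithm, from $x$ to $X'$, has two stages.
\begin{itemize}
\item[(V)] Draw $V$ from $q_x$ and put $T=J(x)\cup V$.
\item[(S)] Among the trajectories $y$ with $J(y)\subseteq T$, choose $X'=y$ with probability $f_T(y)/Z(T)$.
\end{itemize}
In practice (S) is carried out by forward filtering and backward sampling. The two stages draw from the two conditional distributions of \eqref{eq:f}, so they leave $\Pi$ invariant.

The algorithm is defined exactly for initial trajectories in $\cX=\{x: Z(J(x))>0\}$. Indeed, $V=\emptyset$ has positive probability, and enlarging a grid keeps $Z$ positive. The set $\cX$ contains every $x$ with $\pi(x)>0$, and hence every output of (S).

\section{Main result}\label{sec:main}

Denote by $A$ the Markov kernel on $\cX$ given by (V) and (S). We use the convention $\|\mu-\mu'\|_{\rm tv}=\sup_G|\mu(G)-\mu'(G)|$.

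\begin{theorem}\label{th:main}
Let the likelihood be given by \eqref{eq:obs}. Suppose that for some $\eps>0$ and $\rmax<\infty$,
\begin{equation}\label{eq:ass}
Q(t;s)+\eps\le R(t;s)\le\rmax\qquad\text{for all $t$ and $s$.}
\end{equation}
Then there are $\gamma<1$ and $C<\infty$ such that, for every $x\in\cX$ and $m\ge0$,
\[
\|A^m(x,\cdot)-\Pi\|_{\rm tv}\le\gamma^m\,(C+N(x)).
\]
\end{theorem}

\begin{remark}\label{rem:MN}
This contains Theorem 1 of \citet{MN17}. There it is assumed that $R\le\rmax$, that $Q(t;s)/R(t;s)\le1-\eta$ for some $\eta>0$, and that $Q(t;s,s')\ge\Qmin(s,s')$ for an irreducible intensity matrix $\Qmin$. Except in the trivial case $d=1$, these assumptions give
\[
R(t;s)-Q(t;s)\ge\eta R(t;s)\ge\eta\min_{u\in\cS}\sum_{u'\ne u}\Qmin(u,u')>0 .
\]
Condition \eqref{eq:ass} also allows absorbing states and intensities which vanish at some times.
\end{remark}

For the proof we change the unit of time so that $\rmax=1$, and in the new unit we put $\tau=\tmax-\tmin$. Now the matrices $K(t;\cdot,\cdot)$ have row sums at most $1$ and diagonal entries at least $\eps\in(0,1]$. The exponential factors in \eqref{eq:q} and \eqref{eq:f} lie in $[e^{-\tau},1]$. In particular,
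\begin{equation}\label{eq:easy}
q_x(V)\ge e^{-\tau}\eps^{|V|}\qquad\text{and}\qquad Z(T)\le1 .
\end{equation}
Put $\delta=e^{-\tau}(\eps/d)^d$. The following lemma compares weights under a many-to-one local modification, a standard device in statistical mechanics.

\begin{lemma}[Loop Erasure]\label{lem:loop}
Let $T=\{t_1<\dots<t_n\}$ satisfy $Z(T)>0$, and let $0\le i\le n-d$. If $[t_i,t_{i+d})$ contains no observation time, then with probability at least $d\delta$ stage {\rm(S)} makes at least one of the points $t_{i+1},\dots,t_{i+d}$ virtual.
\end{lemma}

\begin{proof}
Let $y$ have skeleton $(s_0,\dots,s_n)$. Two of the $d+1$ states $s_i,\dots,s_{i+d}$ are equal, say $s_a=s_b$ with $a<b$; take the lexicographically first such pair. Define $\bar y$ by replacing $s_{a+1},\dots,s_{b-1}$ with $s_a$. Then $t_b$ is virtual for $\bar y$, so $\bar y$ belongs to the event $E$ in question.

Compare $y$ and $\bar y$ in \eqref{eq:f}. They agree outside $[t_{a+1},t_b)$, so the factors $\nu$ and $L$ are unchanged. At most $d$ factors $K$ change, each from a value at most $1$ to a diagonal entry, which is at least $\eps$. Hence $f_T(\bar y)\ge e^{-\tau}\eps^df_T(y)$. The map $y\mapsto\bar y$ alters only $s_{i+1},\dots,s_{i+d-1}$, so it is at most $d^{d-1}$-to-one. Therefore
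\[
d^{d-1}\sum_{z\in E}f_T(z)\ \ge\ \sum_yf_T(\bar y)\ \ge\ e^{-\tau}\eps^dZ(T).\qedhere
\]
\end{proof}

\begin{proposition}[Drift Condition]\label{pr:drift}
With $c=\tau+k+1$, every $x\in\cX$ satisfies
\begin{equation}\label{eq:drift}
\int N(y)\,A(x,\dd y)\le(1-\delta)N(x)+c .
\end{equation}
\end{proposition}

\begin{proof}
A grid $T$ of $n$ points has $\lfloor n/d\rfloor$ disjoint \emph{blocks} $[t_0,t_d),[t_d,t_{2d}),\dots$, and at most $k$ of them contain an observation time. Lemma \ref{lem:loop} applies to all the others. Since $d\delta\le1$,
\[
\Ex(N(X')\,|\,T)\le n-d\delta\,(n/d-k-1)\le(1-\delta)n+k+1 .
\]
Finally, $n=N(x)+|V|$ and $\Ex|V|\le\tau$.
\end{proof}

\begin{proposition}[Small Set Condition]\label{pr:small}
There are $\beta\in(0,1)$ and a probability measure $\Phi$ such that every $x\in\cX$ satisfies
\begin{equation}\label{eq:small}
A(x,\cdot)\ge\beta\eps^{N(x)}\,\Phi(\cdot).
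\end{equation}
\end{proposition}

\begin{proof}
Keep only the outcomes in which the new trajectory $y$ has $J(y)=V$. Almost surely $V\cap J(x)=\emptyset$, so the virtual jumps of $y$ are then exactly $J(x)$. By \eqref{eq:f} and \eqref{eq:easy},
\[
A(x,\dd y)\ \ge\ q_x(J(y))\,\frac{\pi(y)\,q_y(J(x))}{Z(J(x)\cup J(y))}\,\dd y\ \ge\ \eps^{N(x)}\cdot e^{-2\tau}\eps^{N(y)}\pi(y)\,\dd y .
\]
The measure $e^{-2\tau}\eps^{N(y)}\pi(y)\,\dd y$ does not depend on $x$ and has total mass in $(0,1)$. Call it $\beta\Phi$.
\end{proof}

What remains is a general fact, a case of Harris' theorem. The proof below is that of \citet{HM}, written as a coupling.

\begin{lemma}\label{lem:harris}
Let $A$ be any Markov kernel on a standard Borel space with invariant distribution $\Pi$, and let $N\ge0$ have a finite mean $\Pi(N)$. Suppose that \eqref{eq:drift} and \eqref{eq:small} hold with $\delta,\beta\in(0,1)$, $\eps\in(0,1]$ and $c\ge1$. Then
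\[
\|A^m(x,\cdot)-\Pi\|_{\rm tv}\le\gamma^m\big(B+\Pi(N)+N(x)\big),
\]
where $h=4c/\delta$, $B=4c/(\beta\eps^h)$ and $\gamma=1-\min(\delta,\beta\eps^h)/4$.
\end{lemma}

\begin{proof}
Run two copies of the chain, moving them together once they meet. From $x\ne y$, with $n=N(x)+N(y)$, send both to a common point drawn from $\Phi$ with probability $\beta\eps^n$. Otherwise move them independently according to the remaining parts of their kernels. This is possible by \eqref{eq:small}. For $D(x,y)=\mathbb{I}(x\ne y)\,(B+N(x)+N(y))$, inequality \eqref{eq:drift} gives
\[
\Ex D(X',Y')\le B(1-\beta\eps^n)+(1-\delta)n+2c\le(B-c)+(1-\delta/4)n\le\gamma D(x,y).
\]
The middle inequality holds because $B\beta\eps^n\ge4c$ if $n\le h$, while $3\delta n/4\ge3c$ if $n>h$. Now start the copies from $x$ and from $\Pi$. Since $B\ge1$, the probability that they differ after $m$ steps is at most $\Ex D(X_m,Y_m)\le\gamma^m(B+N(x)+\Pi(N))$.
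\end{proof}

Under the prior, $N$ has mean at most $\tau$, and $\Pi$ has a bounded density with respect to the prior. Thus $\Pi(N)<\infty$, and Propositions \ref{pr:drift} and \ref{pr:small} with Lemma \ref{lem:harris} prove Theorem \ref{th:main}.

\section{Continuous Time Bayesian Networks}\label{sec:ctbn}

Now let $\cS=\prod_{u\in\cN}\cS_u$, where $\cN$ is the set of nodes of a finite directed graph. Nodes jump one at a time. Node $u$ has intensities $Q_u(\sigma;s,s')$, with sum $Q_u(\sigma;s)$ over $s'\ne s$, where $\sigma$ is the current configuration of its parents $\pa(u)$. The density \eqref{eq:prior} becomes $p(x)=\nu(x(\tmin))\prod_up_u(x)$, where
\[
p_u(x)=\exp\Big[-\int Q_u(x_{\pa(u)}(t);x_u(t))\,\dd t\Big]\prod_{t\in J(x_u)}Q_u(x_{\pa(u)}(t);x_u(t-),x_u(t)).
\]
The nodes in $\cO\subset\cN$ are completely observed and make $\ell$ jumps in total. The nodes in $\cW=\cN\setminus\cO$ are hidden. The sampler runs on the set, assumed nonempty, of trajectories which agree with the evidence and have $p(x)>0$. Its target $\Pi$ is proportional to $p(x)\prod_{w\in\cW}\dd x_w$.

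One step of the random scan sampler picks $w\in\cW$ from a fixed distribution with minimal probability $\pmin>0$. It then applies (V) and (S) to $x_w$, using the intensities $Q_w(x_{\pa(w)}(t);\cdot,\cdot)$, a function $R_w(t;s)$, the likelihood $L=\prod_{u\ne w}p_u$, and the initial weights given by $\nu$ with the other coordinates held fixed. In this section $A$ is the resulting kernel, which leaves $\Pi$ invariant.

\begin{theorem}\label{th:ctbn}
Suppose that
\begin{enumerate}
\item for some $\eps>0$ and $\rmax<\infty$, we have $Q_w(\sigma;s)+\eps\le R_w(t;s)\le\rmax$ for all $w\in\cW$ and all $\sigma,s,t$;
\item for each $u\in\cN$, the set $\{(s,s'):Q_u(\sigma;s,s')>0\}$ is the same for all $\sigma$;
\item any two elements of $\Gamma=\{s_\cW:\nu(s_\cW,x_\cO(\tmin))>0\}$ can be joined within $\Gamma$ by changing one coordinate at a time.
\end{enumerate}
Then $\|A^m(x,\cdot)-\Pi\|_{\rm tv}\le C\gamma^m(1+N(x))$ for all $x$ and $m$, with some $\gamma<1$ and $C<\infty$.
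\end{theorem}

\begin{proof}
Choose the unit of time so that all $R_w(t;s)$ and $Q_u(\sigma;s)$ are at most $1$. Decrease $\eps$ so that all nonzero values of $\nu$ and of the $Q_u$ are at least $\eps$. Consider \eqref{eq:f} for an update of $w$. Its exponential factors, including those in $L$, have a product in $[\kappa,1]$, where $\kappa=e^{-|\cN|\tau}$. Each jump of another node contributes to $L$ one factor, which depends on the path at $w$ only through its value at that time. By Assumption 2 this factor lies in $[\eps,1]$. As before, $Z(T)\le1$.

\emph{Drift.} Let $w$ be a hidden node with the most jumps, so that $N(x)\le|\cW|N(x_w)+\ell$. Suppose that $w$ is updated, and put $d=|\cS_w|$. The grid has $n\ge N(x_w)$ points, so the other nodes jump at most $|\cW|n+\ell$ times. At most $n/(2d)+\ell$ blocks contain $2d|\cW|$ or more of these jumps, and hence at least $n/(2d)-\ell-1$ blocks contain fewer. In each of the latter, loop erasure gives $f_T(\bar y)\ge\kappa\eps^{d+2d|\cW|}f_T(y)$. Counting as in Lemma \ref{lem:loop} and Proposition \ref{pr:drift}, we obtain
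\[
\Ex(N(X_w')\,|\,T)\le(1-\delta')n+\ell+1,
\]
where $\delta'$ is the minimum of $\kappa\eps^{d+2d|\cW|}/(2d^d)$ over the sizes $d$ of the hidden state spaces. Stage (V) adds on average at most $\tau$ points at any node. Therefore
\[
\int N(y)\,A(x,\dd y)\le N(x)-\pmin\delta'N(x_w)+\tau+\ell+1\le\Big(1-\frac{\pmin\delta'}{|\cW|}\Big)N(x)+\tau+2\ell+1 .
\]
By iteration, every power of $A$ satisfies an inequality of the form \eqref{eq:drift}.

\emph{Small set.} By a \emph{move} we mean replacing one hidden path with a constant, in such a way that the initial configuration stays in $\Gamma$. Moves do not increase $N$. Taking $V=\emptyset$ and using \eqref{eq:f}, we see that any given move from $x$ has probability at least $\alpha\eps^{N(x)}$, where $\alpha=\pmin e^{-\tau}\kappa\eps$. Fix $x^*$ whose hidden part is constant, with value in $\Gamma$. Exactly $M=|\cW|+|\Gamma|$ moves lead from any $x$ to $x^*$: freeze each hidden node at its initial value, walk through $\Gamma$, and then repeat a move which changes nothing. Hence $A^M(x,\{x^*\})\ge\alpha^M(\eps^M)^{N(x)}$, which is of the form \eqref{eq:small}.

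Finally, $\Pi(N)<\infty$, because $p\le1$ and the hidden trajectories with $n$ jumps have measure at most $|\cS|^{n+1}\tau^n/n!$. Lemma \ref{lem:harris} applies to $A^M$. The theorem follows, since $\|A^m(x,\cdot)-\Pi\|_{\rm tv}$ is nonincreasing in $m$.
\end{proof}

\begin{remark}
The hypotheses of Theorem 9 in \citet{MN17} include Assumption 2 and, as in Remark \ref{rem:MN}, imply Assumption 1. Assumption 3 is not stated in the arXiv version of that theorem, but it is necessary. Every element of $\Gamma$ has positive posterior probability, and a step of the sampler changes at most one coordinate of the initial configuration. The assumption holds, for example, if $\nu$ is strictly positive or is a product measure.
\end{remark}

\end{document}
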